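# Distribution-Free Control of the False Discovery Rate in Transformational Sparsity: Reflection Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many selection problems ask which transformations of a signal are nonzero, such as the jumps of a sequence or the edges of an image. Split Knockoffs control the false discovery rate (FDR) in such problems by constructing independent null signs, which requires a Gaussian model and spare observations. We show that independent signs are unnecessary. It suffices that each null hypothesis is a symmetry of the data, and the symmetries need not commute. The resulting *Reflection Knockoff* method has finite-sample FDR control for the edges of any graph, with one observation per vertex and arbitrary unknown distributions. It also covers any estimable transformation in a linear model, without data splitting. On lattices, one procedure attains the largest discovery rate of any distribution-free procedure, for every stationary ergodic field and at every level but at most one. For sparse change points with any prior on the segment distributions, it matches the Bayes oracle once the level is multiplied by any factor above $3/2$. Some loss in level is unavoidable.

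## 1 Introduction

A signal is often simple because it rarely changes, even though few of its values are zero. Total variation denoising (Rudin et al., 1992), the fused LASSO (Tibshirani et al., 2005) and trend filtering (Kim et al., 2009) all rest on this idea. Their scientific output is a list of places where something changes, and that list needs an error guarantee.

Cao, Sun and Yao (2024a) formulated this as the *transformational sparsity* problem
$$y=X\beta^*+\varepsilon,\qquad \gamma^*=D\beta^*, \tag{1}$$
with $X\in\mathbb R^{n\times p}$, $D\in\mathbb R^{m\times p}$ and null set $S_0=\{i:\gamma_i^*=0\}$. We study (1) together with its nonparametric counterpart on a graph:
$$Y_v\sim P_v\ \text{independently},\qquad S_0=\{\text{edges }uv:P_u=P_v\}. \tag{2}$$
Here the $P_v$ are arbitrary laws on a standard Borel space $\mathcal Y$.

**Example.** A copy number profile has one noisy measurement per probe, and the goal is to report the pairs of adjacent probes between which the distribution changes. In model (1) this means $X=I$. There are no replicates to split and no residuals from which to estimate the noise. One fact remains available: if nothing changes between two probes, their measurements can be swapped. Two swaps that share a probe, however, do not commute.

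The error of a selected set $\hat S$ is measured, following Benjamini and Hochberg (1995), by
$$\mathrm{FDR}=\mathbb E\left[\frac{|\hat S\cap S_0|}{|\hat S|\vee1}\right].$$

The knockoff filter of Barber and Candès (2015) controls the FDR when $D=I$. Split Knockoffs (Cao et al., 2024a) treat general $D$, given Gaussian noise and either $m+p$ held-out observations or a successful screening step. They have been extended to directional errors and random designs (Cao et al., 2024b, 2025). These methods make the null signs independent, which can destroy the signal (Li and Fithian, 2021). Methods that perturb one variable at a time avoid this cost but have asymptotic guarantees (Xing et al., 2023; Guan et al., 2025). Conditional calibration (Fithian and Lei, 2022; Luo et al., 2022) is exact, and its regression versions use residual degrees of freedom or a known variance.

For change points, FDR methods usually count a discovery as true when a change lies nearby (Li et al., 2016; Chen et al., 2023). Davis and Walther (2026) study optimal detection under FDR control. Wei et al. (2026) control an interval-level FDR through sample splitting and permutations, and Dandapanthula and Ramdas (2025) give conformal confidence sets for the location of a change. We know of no earlier result that identifies the optimal power of distribution-free selection of the edges themselves.

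We obtain such a result by giving up independent signs. Each hypothesis keeps its own reflection of the data. We prove that false discoveries and their reflected copies satisfy the exponential inequality of fair coin tosses, whatever the relations among the reflections (Theorem 2). This allows a selection rule to be learned and certified on the same data (Theorem 1). The method is optimal among distribution-free procedures (Theorem 3). It is also within a universal factor, in level, of an oracle that knows the change point model (Theorem 4).

### 1.1 Organization of the paper

- Section 2 defines Reflection Knockoffs.
- Section 3 gives FDR control and the inequality behind it.
- Section 4 gives the two power theorems.
- Section 5 discusses commuting reflections and the scope of the results.
- Section 6 concludes.

All proofs are in the appendix.

## 2 The Reflection Knockoff Method

### 2.1 Construction of Reflections

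Let $Y$ denote all the data. A *reflection* is a measurable map $\tau$ of the sample space with $\tau\circ\tau=\mathrm{id}$. We are given reflections $\tau_1,\dots,\tau_m$, and our only assumption is
$$\tau_iY\overset{d}{=}Y\quad\text{for every }i\in S_0. \tag{R}$$

A selector, possibly randomized, is *distribution-free at level $q$* if its FDR is at most $q$ for every law and every $S_0$ satisfying (R). By averaging, the bound also holds for a random $S_0$ if (R) holds conditionally on $S_0$.

**Proposition 1 (Reflections).** *Let $D_i\ne0$ be the $i$-th row of $D$, written as a column. Condition (R) holds in the following cases.*

1. *In model (2), $\tau_{uv}$ swaps $Y_u$ and $Y_v$.*
2. *In model (1) with spherically symmetric noise, $\tau_iy=y-2\xi_i\xi_i^Ty$, where $\xi_i$ is a unit vector with $X^T\xi_i$ proportional to $D_i$.*
3. *The observations $(x,y)$ are i.i.d., $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and $y$ depends on $x$ only through $x^T\beta^*$. The map $\tau_i$ replaces every $x$ by $x-2D_i(D_i^T\Sigma^{-1}x)/(D_i^T\Sigma^{-1}D_i)$.*

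In case 2 one can take $\xi_i\propto(X^T)^\dagger D_i$ whenever $\gamma_i^*$ is estimable. This allows $n=p$, any $m$ and an unknown noise level. Case 3 allows $p>n$.

### 2.2 Feature and Knockoff Significance

A *rule* is a measurable map $y\mapsto\phi(y)\in[0,1]^m$, where $\phi_i$ says how strongly we wish to select $i$. Its *knockoff* evaluates each coordinate on its own reflected data:
$$\tilde\phi_i(y)=\phi_i(\tau_iy).$$
The rule has *influence at most $w$*, where $w>0$, if for all $j$ and $y$,
$$\|\phi(\tau_jy)-\phi(y)\|_1\le w,\qquad \|\tilde\phi(\tau_jy)-\tilde\phi(y)\|_1\le w.$$

For example, a rule may select the edge $(t,t+1)$ when nearby medians indicate an upward jump and their midpoint lies between $y_t$ and $y_{t+1}$, in increasing order. Its knockoff asks for the opposite order. Its influence is of the order of the window length.

For $I\subseteq\{1,\dots,m\}$ and $0\le\theta<1$, put
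$$V_I=\sum_{i\in I}\phi_i,\qquad \tilde V_I=\sum_{i\in I}\tilde\phi_i,\qquad F_I=(1+\theta)^{V_I/w}(1-\theta)^{\tilde V_I/w}.$$
A large $F_I$ is evidence against $S_0=I$. The rule used to examine $I$ may itself depend on $I$.

### 2.3 The Selector

Fix $0<\delta<q<1$ and a countable *library*. Entry $\ell$ of the library consists of a rule (one for each $I$), an influence bound $w_\ell$, a number $\theta_\ell\in(0,1)$ and a weight $\omega_\ell>0$. We require $\sum_\ell\omega_\ell\le1$.

**Plausible null sets.** As in Genovese and Wasserman (2006), we invert tests of the null set:
$$\mathcal C=\{I:\ \omega_\ell F_I^{(\ell)}(Y)\le1/\delta\ \text{ for all }\ell\}.$$

**Selection.** Call $x\in[0,1]^m$ *feasible* if
$$\sum_{i\in I}x_i\le(q-\delta)\|x\|_1\quad\text{for all }I\in\mathcal C. \tag{3}$$
Let $\hat x$ be a feasible vector of largest $\ell_1$ norm. The Reflection Knockoff selector $\hat S$ is a random set of size $\hat r=\lfloor\|\hat x\|_1\rfloor$ that contains $i$ with probability $\hat r\hat x_i/\|\hat x\|_1$. Systematic sampling produces such a set. If $\hat r=0$, nothing is selected.

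Feasible vectors can be found without listing $\mathcal C$.

**Proposition 2 (Certificate).** *For every library entry and every $I\in\mathcal C$,*
$$V_I\le\frac{1+\theta}{1-\theta}\tilde V_I+\frac{2w}{\theta}\log\frac1{\omega\delta}. \tag{4}$$
*Suppose the rule does not depend on $I$, and let $U$ be the right side of (4) with $\|\tilde\phi\|_1$ in place of $\tilde V_I$. If*
$$\|\phi\|_1\le r\le m\quad\text{and}\quad\|\phi\|_1-U\ge(1-q+\delta)r,$$
*then every $x\in[0,1]^m$ with $x\ge\phi$ and $\|x\|_1=r$ is feasible. In particular $|\hat S|\ge\lfloor r\rfloor$.*

Thus a binary rule can be reported as it stands whenever $U\le(q-\delta)\|\phi\|_1$.

## 3 FDR Control of Reflection Knockoffs

**Theorem 1 (FDR Control).** *Under (R), $\mathbb P(S_0\in\mathcal C)\ge1-\delta$ and the Reflection Knockoff selector has $\mathrm{FDR}\le q$. The same bound holds if $\hat x$ is replaced by any feasible vector chosen after seeing the data.*

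The usual proof of such a statement reveals independent signs one at a time and applies optional stopping. Here a reflection may alter the evidence for other hypotheses, so that argument is unavailable. We give one replacement for rules of bounded influence and another for arbitrary statistics.

### 3.1 Case I: Rules of Bounded Influence

**Theorem 2 (Coin Tossing without Commutation).** *Under (R), every rule of influence at most $w$ satisfies*
$$\mathbb E\left[(1+\theta)^{V_{S_0}/w}(1-\theta)^{\tilde V_{S_0}/w}\right]\le1,\qquad0\le\theta<1.$$

Equality holds if the data are fair coins, each coin is flipped by the reflections of $w$ hypotheses, and the rule selects heads. For independent signs, exponential bounds of this kind underlie the simultaneous guarantees of Katsevich and Ramdas (2020).

The proof differentiates in $\theta$, as in Chatterjee's (2007) method of exchangeable pairs. Each reflection converts one false discovery into one knockoff discovery. The change it causes in the integrand is absorbed by the different rates at which the two factors vary with $\theta$.

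### 3.2 Case II: Arbitrary Statistics

Let $y\mapsto N(y)\subseteq\{1,\dots,m\}$ be any measurable map. Put $n_i=|N(\tau_iY)|$ if $i\in N(\tau_iY)$, and $n_i=\infty$ otherwise. Define
$$r^\circ=\max\{r\in\{0,\dots,m\}:\#\{i:n_i\le qr\}\ge r\},\qquad S^\circ=\{i:n_i\le qr^\circ\}.$$

Given statistics $W_j(y)$, a natural choice is $N(y)=\{j:W_j(y)\le-T(y)\}$. Here $T(y)$ is the smallest positive $t$ among the $|W_j(y)|$ with
$$\#\{j:W_j(y)\le-t\}\le q\,(1+\#\{j:W_j(y)\ge t\}), \tag{5}$$
and $T(y)=\infty$ if there is none.

**Proposition 3.** *Under (R), $S^\circ$ has $\mathrm{FDR}\le q$. If each $\tau_i$ changes the sign of $W_i$ and fixes the other statistics, the choice (5) gives exactly the Knockoff+ selector.*

This construction combines the leave-one-out argument of Barber et al. (2020) with the e-value view of knockoffs (Wang and Ramdas, 2022; Ren and Barber, 2024). It can also be read as conditional calibration on two-point orbits. The power results below concern $\hat S$.

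## 4 Selection Power

A sequence of selectors $S_n$ *attains rate $\rho$ at scale $a_n$* if
$$\mathbb P(|S_n|\ge\rho'a_n)\to1\quad\text{for every }\rho'<\rho.$$
This definition gives no credit for selecting everything on an event of small probability. On the event $S_0\in\mathcal C$, condition (3) ensures that an expected fraction of at least $1-q$ of our discoveries is true.

### 4.1 A Universal Library

Let $\sigma_v$ be the shift $(\sigma_vy)_u=y_{u+v}$ on $\mathcal Y^{\mathbb Z^d}$. Let $\tau_1,\dots,\tau_k$ be reflections that each read and alter finitely many sites, and put $\tau_{v,a}=\sigma_{-v}\tau_a\sigma_v$. We observe the box $\Lambda_n=\{1,\dots,n\}^d$ and test those $(v,a)$, $v\in\Lambda_n$, whose reflections involve only sites of the box. This covers edges of sequences and images. By Proposition 1(2), it also covers trend filtering of any order.

Fix a countable algebra $\mathcal A_0$ generating the Borel sets of $\mathcal Y$. Let $\mathcal A$ be the smallest algebra that contains the events $\{y_0\in A\}$, $A\in\mathcal A_0$, and is closed under shifts and reflections. It is countable, and each member depends on finitely many sites.

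A *template* is a function $f(y,h)\in[0,1]$, where $h\in\{0,1\}^{\mathbb Z^d\times\{1,\dots,k\}}$. It must be a finite rational combination of indicators of sets $A\times A'$, with $A\in\mathcal A$ and $A'$ a cylinder. Templates $f_1,\dots,f_k$ define the rule
$$\phi_{v,a}(y)=f_a(\sigma_vy,\sigma_v\mathbf 1_I).$$
We set it to zero when it would read sites outside the box. Its influence is bounded independently of $n$.

The *universal library* contains every such rule with every rational $\theta\in(0,1)$, with positive weights that do not depend on $n$. We take $\delta=q/(m+1)$.

For adjacent swaps on a path, we give extra weight to some long templates. A *frequency test* consists of $A\in\mathcal A_0$, a rational $\gamma>0$ and an integer $l_0\geq1$. It *passes up to $L$* if
$$\frac1l\sum_{j=1}^l\big(\mathbf 1_A(y_{1+j})-\mathbf 1_A(y_{-j})\big)\ge\gamma\quad\text{for all }l_0\le l\le L.$$
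For a finite list of tests, let $\chi_L$ indicate that at least one passes up to $L$. For every template $f(y)$, list and rational $\theta$, we include $f\chi_L$ with weight proportional to $L^{-2}$. Once $f$ reads only the sites $-L,\dots,L+1$, we use the influence bound $w=2L+3$.

### 4.2 Optimality among Distribution-Free Selectors

Let $Y$ be a stationary ergodic field with law $\mu$. An *explanation* of $\mu$ is a stationary law $\nu$ of a pair $(Y,H)$ such that $Y\sim\mu$ and
$$\mathbb E_\nu[H_{0,a}f(Y,H)]=\mathbb E_\nu[H_{0,a}f(\tau_aY,H)] \tag{6}$$
for every $a$ and every bounded measurable $f$. In words, $H$ marks a random null set that is compatible with the law of the data.

Call a measurable $\psi:\mathcal Y^{\mathbb Z^d}\to[0,1]^k$ *$q$-admissible* if every explanation satisfies
$$\sum_a\mathbb E_\nu[\psi_a(Y)H_{0,a}]\le q\,|\psi|,\qquad\text{where }|\psi|=\sum_a\mathbb E\psi_a(Y).$$
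Define $\rho^*(q)=\sup\{|\psi|:\psi\text{ is }q\text{-admissible}\}$ and $q_c=\inf\{q:\rho^*(q)>0\}$.

**Theorem 3 (Universal Optimality).** *For every stationary ergodic $\mu$, the following hold at scale $n^d$.*

*(a) No sequence of selectors that are distribution-free at level $q$ attains a rate above $\rho^*(q)$, even if it is designed with knowledge of $\mu$.*

*(b) Reflection Knockoffs with the universal library attain rate $\rho^*(q)$ at every level $q\ne q_c$.*

No mixing rate, moment condition or identifiability assumption is needed.

### 4.3 Comparison with the Bayes Oracle

Theorem 3 does not say how much is lost by being distribution-free. We bound that loss for sparse change points, in the product partition model of Barry and Hartigan (1993).

Let $\Pi$ be any prior on laws on $\mathcal Y$. Draw $P_1\sim\Pi$. Independently at each edge $t<n$, redraw $P_{t+1}\sim\Pi$ with probability $\kappa_n$, and otherwise set $P_{t+1}=P_t$. The data and null set are given by (2). Assume
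$$\kappa_n\to0,\qquad n\kappa_n/(\log n)^2\to\infty. \tag{7}$$

An *oracle at level $q'$* is any sequence of selectors whose FDR, averaged over this one model, is eventually at most $q'$. It may use $\Pi$ and $\kappa_n$, and it need not be valid anywhere else.

To describe the data near one change, let $\mathbb Q^s_{P,Q}$ be the product law on $\mathcal Y^{\mathbb Z}$ with marginals $P$ at sites $t\le s$ and $Q$ at sites $t>s$. Put
$$\mathbb Q^s=\iint_{P\ne Q}\mathbb Q^s_{P,Q}\,\Pi(dP)\Pi(dQ),\qquad\mathbb M=\sum_{s\in\mathbb Z}\mathbb Q^s,\qquad\pi=\frac{d\mathbb Q^0}{d\mathbb M}.$$
The measure $\mathbb M$ is $\sigma$-finite by Lemma A.2, and $\pi$ is the posterior probability that the change is at the edge $(0,1)$. For a rate $\rho>0$, define the posterior cutoff and the corresponding null odds by
$$\zeta=\inf\{z\ge0:\mathbb M(\pi>z)\le\rho\},\qquad c=(1-\zeta)/\zeta\in[0,\infty].$$

**Theorem 4 (The Price of Being Distribution-Free).** *Assume (7), and use the scale $n\kappa_n$.*

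*(a) For every $\Pi$, if an oracle at level $q'$ attains rate $\rho>0$, then Reflection Knockoffs with the universal library attain rate $\rho$ at every level $q<1$ with*
$$q>\Big(1+\min\Big\{\frac12,\frac c4\Big\}\Big)q'.$$

*(b) Let $\Pi$ be uniform on $\mathrm{Bernoulli}(0.1)$ and $\mathrm{Bernoulli}(0.9)$. There is a level at which an oracle attains a positive rate and no sequence of distribution-free selectors does.*

The factor in (a) never exceeds $3/2$, whatever the distributions or the size of the changes. If the oracle's cutoff is a posterior probability of $0.9$, the factor is below $1.03$.

The reason is a product identity. Let $f$ and $\bar f$ be the densities before and after the change. Then
$$\underbrace{f(y_0)\bar f(y_1)}_{\text{change here}}\cdot\underbrace{\bar f(y_0)f(y_1)}_{\text{its reflection}}=\underbrace{\bar f(y_0)\bar f(y_1)}_{\text{one step earlier}}\cdot\underbrace{f(y_0)f(y_1)}_{\text{one step later}}. \tag{8}$$
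A true change can be confused with its reflection only where the oracle is already unsure of its position.

## 5 Discussion

### 5.1 The Cost of Commuting Reflections

In Proposition 1(2), two distinct reflections commute exactly when their vectors $\xi_i$ are orthogonal. The Split Knockoff matrix supplies such orthogonal vectors.

To see the cost, let $X^TX=I_p$ and let $D$ be the difference operator of a graph with average degree $\bar d=2m/p$. Write $X^T\xi_i=\pm\sqrt{s_i}D_i$, so that $\xi_i^Ty$ carries the signal $\pm\sqrt{s_i}\gamma_i^*$. For orthonormal $\xi_i$, Bessel's inequality gives $2\sum_is_i\le p$. The average $s_i$ is therefore at most $1/\bar d$, an instance of the obstruction of Li and Fithian (2021). The noncommuting choice $\xi_i=XD_i/\sqrt2$ has $s_i=1/2$ on every edge.

In model (2), one could instead divide the edges into matchings and run Knockoff+ on each. This is valid if the level is divided among the matchings. Their number is at least the maximum degree, and the statistics must respect the sign-flip property within each matching.

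### 5.2 Failure of the Uncorrected Filter

It is not enough that each $W_i$ changes sign under its own reflection. Take i.i.d. continuous data on a path, and let every $W_i$ be the sign of the permutation that sorts the data. If $m\ge1/q$, Knockoff+ selects all edges with probability $1/2$. The influence bound and the recomputation in Proposition 3 are two ways to prevent this.

### 5.3 Scope of the Results

The converses in Theorems 3(a) and 4(b) concern selectors that are valid under all of (R). Stronger assumptions can permit more power. Theorem 4(a) bounds that gain for sparse change points, since its competitors need only be valid in the true model.

The program (3) may have exponentially many constraints, and we do not claim an efficient algorithm for Theorem 3(b). Theorem 4(a) uses only the certificate of Proposition 2, which needs $2m$ coordinate evaluations per rule. Truncating the library preserves FDR control. The power results are asymptotic, and we report no numerical experiments.

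## 6 Conclusion

FDR control in transformational sparsity needs one symmetry per null hypothesis and no independence among the resulting signs. This gives exact guarantees with one observation per location and no model for the noise. The discovery rate is optimal for stationary ergodic fields, and it is close to that of the Bayes oracle for sparse change points. The best universal constant in Theorem 4 remains open, as do efficient algorithms for Theorem 3 and optimality on graphs that do not resemble lattices.

## Appendix A: Proofs

### A.1 Proofs of Propositions 1–3

**Proposition 1.** Case 1 is immediate. In case 2, $\gamma_i^*=0$ gives $\xi_i^TX\beta^*=0$. Hence $\tau_iy=X\beta^*+\tau_i\varepsilon$, and $\tau_i\varepsilon\overset d=\varepsilon$. In case 3, the map is an orthogonal reflection in the coordinates $\Sigma^{-1/2}x$, so it preserves the law of $x$. It fixes $x^T\beta^*$ when $D_i^T\beta^*=0$. ∎

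**Proposition 2.** For $I\in\mathcal C$,
$$V_I\log(1+\theta)+\tilde V_I\log(1-\theta)\le w\log\frac1{\omega\delta}.$$
The bounds $\log(1+\theta)\ge\theta/(1+\theta)$ and $-\log(1-\theta)\le\theta/(1-\theta)$ give (4). For $x$ as in the statement,
$$\sum_{i\in I}x_i\le V_I+r-\|\phi\|_1\le U+r-\|\phi\|_1\le(q-\delta)r.\qquad∎$$

**Proposition 3.** Every selected $i$ has $n_i\le qr^\circ\le q|S^\circ|$. Applying (R) to each term separately,
$$\mathrm{FDR}\le q\sum_{i\in S_0}\mathbb E\frac1{n_i}=q\,\mathbb E\sum_{i\in S_0}\frac{\mathbf 1\{i\in N(Y)\}}{|N(Y)|\vee1}\le q.$$

Now assume the sign-flip property. If $W_i(Y)\le0$, then $i\notin N(\tau_iY)$. If $0<t\le W_i(Y)$, condition (5) at $\tau_iY$ reads
$$1+\#\{j:W_j(Y)\le-t\}\le q\,\#\{j:W_j(Y)\ge t\}.$$
This is the Knockoff+ condition. So $n_i$ is finite exactly on the Knockoff+ selection. There it is at most $q$ times the size of that selection, which proves the claim. ∎

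### A.2 Proofs of Theorems 2 and 1

Write $V$, $\tilde V$ and $F$ for the quantities with $I=S_0$. A reflection changes each of $V$ and $\tilde V$ by at most $w$, so
$$F(\tau_iy)\le\frac{1+\theta}{1-\theta}F(y).$$
By (R),
$$\mathbb E[VF]=\sum_{i\in S_0}\mathbb E\big[\phi_i(\tau_iY)F(\tau_iY)\big]\le\frac{1+\theta}{1-\theta}\mathbb E[\tilde VF].$$
Since $V$ and $\tilde V$ are bounded, we may differentiate under the expectation:
$$w\frac{d}{d\theta}\mathbb EF=\frac{\mathbb E[VF]}{1+\theta}-\frac{\mathbb E[\tilde VF]}{1-\theta}\le0.$$
At $\theta=0$ we have $F=1$. This proves Theorem 2.

Markov's inequality now gives $\mathbb P(S_0\notin\mathcal C)\le\sum_\ell\omega_\ell\delta\le\delta$. If $S_0\in\mathcal C$ and the selection is nonempty, the expected false discovery proportion given $Y$ is $\sum_{i\in S_0}x_i/\|x\|_1\le q-\delta$. Hence the FDR is at most $(q-\delta)+\delta$. ∎

### A.3 Proof of Theorem 3

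We first replace a selector by one of fixed size.

**Lemma A.1.** *For a selector $S$ and $r>0$, put*
$$x_i(Y)=\mathbb E\Big[\frac r{|S|\vee1}\mathbf 1\{i\in S,\ |S|\ge r\}\,\Big|\,Y\Big].$$
*Then $x_i\in[0,1]$ and $\sum_i\mathbb Ex_i=r\,\mathbb P(|S|\ge r)$. Under any joint law of $(Y,S_0)$, we have $\mathbb E\sum_{i\in S_0}x_i\le r\cdot\mathrm{FDR}$.*

*Proof.* Sum the definition over $i$ or over $S_0$, using that the selector's randomization is independent of $(Y,S_0)$. ∎

**Part (a).** Suppose $\mathbb P(|S_n|\ge\rho n^d)\to1$ for some $\rho>0$. Apply Lemma A.1 with $r=\rho n^d$ and define
$$\psi^n_a(y)=n^{-d}\sum_vx_{v,a}(\sigma_{-v}y)\in[0,1].$$
By stationarity, $|\psi^n|\to\rho$.

Let $\nu$ be an explanation, and let $S_0$ consist of the tested hypotheses marked by $H$. By (6) and stationarity, (R) holds conditionally on $S_0$. So the FDR under $\nu$ is at most $q$, and
$$\sum_a\mathbb E_\nu[\psi_a^nH_{0,a}]=n^{-d}\sum_{v,a}\mathbb E_\nu[x_{v,a}H_{v,a}]\le q\rho.$$

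Take a weak subsequential limit $\psi$ of $\psi^n$ in $L^2(\mu)$. It takes values in $[0,1]^k$ and has $|\psi|=\rho$. Since $\mathbb E_\nu[H_{0,a}\mid Y]\in L^2(\mu)$, the last inequality passes to this limit for every $\nu$. Thus $\psi$ is $q$-admissible and $\rho\le\rho^*(q)$.

**Part (b).** If $q<q_c$, then $\rho^*(q)=0$ and there is nothing to prove. Assume $q>q_c$.

*Step 1: a template with slack.* Some $\psi^0$ with $|\psi^0|>0$ is admissible at a level below $q$. Mixing a nearly optimal $q$-admissible function with a small multiple of $\psi^0$ gives a function that is admissible at a level below $q$ and has mass close to $\rho^*(q)$.

Approximate this function in $L^1(\mu)$ by templates that do not depend on $h$. The resulting error in $\sum_a\mathbb E_\nu[\psi_aH_{0,a}]$ is at most the $L^1$ error, uniformly in $\nu$. We obtain templates $\psi_1,\dots,\psi_k$, with $|\psi|$ arbitrarily close to $\rho^*(q)$, such that
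$$\sup_\nu\sum_a\mathbb E_\nu[\psi_aH_{0,a}]<q|\psi|. \tag{9}$$

Let $x^n$ be the rule they define on $\Lambda_n$. By the ergodic theorem, for almost every $y$ the frequency of each $A\in\mathcal A$ in $\Lambda_n$ converges to $\mu(A)$. Fix such a $y$. Then $n^{-d}\|x^n\|_1\to|\psi|$, so it suffices to show that $x^n$ is eventually feasible.

*Step 2: a limit of plausible null sets.* Suppose that (3) fails for sets $I_n\in\mathcal C$ along a subsequence. Let $\nu_n$ be the empirical law of $(\sigma_vy,\sigma_v\mathbf 1_{I_n})$ over $v\in\Lambda_n$. Pass to a further subsequence along which $\nu_n(A\times A')$ converges for all $A\in\mathcal A$ and all cylinders $A'$.

For fixed $A'$, the limit is finitely additive in $A$ and bounded by $\mu(A)$. It is therefore countably additive and extends uniquely to the Borel sets. These extensions are consistent, so Kolmogorov's theorem gives a joint law $\nu$ with first marginal $\mu$. It is stationary because the boundary of $\Lambda_n$ has $o(n^d)$ sites.

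*Step 3: the limit is an explanation.* Apply (4) to $I_n$, with a template $f$ in coordinate $a$ and zero in the others. The last term of (4) is $O(\log n)$. Dividing by $n^d$ and taking limits gives
$$\mathbb E_\nu[H_{0,a}f(Y,H)]\le\frac{1+\theta}{1-\theta}\,\mathbb E_\nu[H_{0,a}f(\tau_aY,H)].$$
Let $\theta\downarrow0$, and then apply the result to the template $f(\tau_ay,h)$. This proves (6) for templates, and a monotone class argument extends it to all bounded $f$.

So $\nu$ is an explanation. The failure of (3) gives $\sum_a\mathbb E_\nu[\psi_aH_{0,a}]\ge q|\psi|$, which contradicts (9). ∎

### A.4 Supporting Lemmas for Theorem 4

Write $\kappa=\kappa_n$, let $\tau$ swap the coordinates $0$ and $1$, and put $\mathbb M_0=\sum_{s\ne0}\mathbb Q^s$. Both $\mathbb M_0$ and $\chi_L$ are invariant under $\tau$.

The strong law recovers $(P,Q)$ from the two tails of $y$. Take jointly measurable densities $f,\bar f$ of $P,Q$ with respect to $P+Q$. For $B\ge1$, the measures $\mathbb Q^s$ with $|s|\le B$ then have densities
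$$u_s(y)=\prod_{-B<t\le s}f(y_t)\prod_{s<t\le B}\bar f(y_t) \tag{10}$$
with respect to a common $\tau$-invariant measure. That measure is obtained by putting $P+Q$ at the sites $-B<t\le B$ in the definition of $\mathbb Q^0$.

**Lemma A.2 (Localization).** *For each finite list of frequency tests there are $C,c_0>0$ such that, for all $P,Q,s$ and $L\le\infty$,*
$$\mathbb Q^s_{P,Q}(\chi_L=1)\le Ce^{-c_0\min(|s|,L)}.$$
*If $P=Q$, the bound $Ce^{-c_0L}$ holds. As the list grows to include all tests, the sets $\{\chi_\infty=1\}$ increase to a set of full $\mathbb M$-measure. In particular $\mathbb M$ is $\sigma$-finite.*

*Proof.* If $l<|s|$ or $P=Q$, the sites $-l,\dots,l+1$ are i.i.d. By Hoeffding's inequality, a test then meets its requirement at length $l$ with probability at most $e^{-\gamma^2l}$. Use the largest such $l\le L$ and sum over the list, enlarging $C$ to cover $l<l_0$.

If $P\ne Q$, some $A\in\mathcal A_0$ has $Q(A)>P(A)$. By the strong law, almost surely some test passes up to $\infty$. ∎

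**Lemma A.3 (Oracle Bound).** *If an oracle at level $q'$ attains rate $\rho$, then for every $z\in[0,1]$,*
$$(1-q'-z)\rho\le\int(\pi-z)_+\,d\mathbb M.$$

*Proof.* Fix $0<\rho'<\rho$, and take $x_t$ from Lemma A.1 with $r=\rho'n\kappa$. Then
$$\sum_t\mathbb E\big[x_t(\mathbf 1\{t\notin S_0\}-z)\big]\ge(1-q'-z-o(1))\rho'n\kappa.$$

Fix $B$. The edges within distance $B$ of an end contribute at most $O(B\kappa)$. For any other $t$, count the redraws among the edges $t-B,\dots,t+B$.

- No redraw contributes at most zero, as does a single redraw that repeats the law.
- Two or more redraws contribute $O(B^2\kappa^2)$.
- For a single redraw from $P$ to $Q\ne P$, condition on $(P,Q)$ and on the data outside the sites $t-B+1,\dots,t+B$. The position of the redraw is uniform, and the remaining data have the densities (10).

In the last case the contribution is maximized by selecting $t$ when $u_0>z\sum_{|s|\le B}u_s$. It is therefore at most
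$$\kappa\int\Big(1-z\sum_{|s|\le B}u_s/u_0\Big)_+d\mathbb Q^0.$$
Sum over $t$, divide by $n\kappa$ and let $n\to\infty$. As $B\to\infty$, the sum $\sum_{|s|\le B}u_s/u_0$ increases to $1/\pi$ almost everywhere under $\mathbb Q^0$. The integral thus converges to $\int(\pi-z)_+d\mathbb M$. Finally let $\rho'\uparrow\rho$. ∎

**Lemma A.4 (Approximation).** *Let $g:\mathcal Y^{\mathbb Z}\to[0,1]$ be $\mathbb M$-integrable, and let $\eta>0$. There is a sequence of library rules, not depending on $I$, such that*
$$\frac{\|\phi\|_1}{n\kappa}\overset{\mathbb P}\to a,\qquad\frac{\|\tilde\phi\|_1}{n\kappa}\overset{\mathbb P}\to\tilde a,\qquad\frac{\mathbb EV_{S_0}}{n\kappa}\to a_0.$$
*These limits are within $\eta$ of $\int g\,d\mathbb M$, $\int g\circ\tau\,d\mathbb M$ and $\int g\,d\mathbb M_0$, respectively. For each fixed rational $\theta$, the last term of (4) is $o(n\kappa)$.*

*Proof.* The measure $\lambda=\mathbb M+\tau\mathbb Q^0$ is at least as large as each of $\mathbb M$, $\tau\mathbb M$ and $\mathbb M_0$, and $g\in L^1(\lambda)$. By Lemma A.2, choose a list with $\int g(1-\chi_\infty)d\lambda<\eta/2$. The measure $\chi_\infty\lambda$ is finite, so there is a template $g'(y)$ with
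$$\int|g-g'\chi_\infty|\,d\lambda<\eta.$$
Use the rule $g'\chi_L$ with $L=\lceil2c_0^{-1}\log(1/\kappa)\rceil=O(\log n)$. The last term of (4) is $O((\log n)^2)$, which is $o(n\kappa)$ by (7).

*Means.* A window contains $2L+1$ edges. Windows with no redraw, or with one redraw that repeats the law, contribute $O(e^{-c_0L})=O(\kappa^2)$. Windows with two or more redraws contribute $O(L^2\kappa^2)=o(\kappa)$. Hence
$$\mathbb E\phi_t=\kappa(1-\kappa)^{2L}\sum_{|s|\le L}\int g'\chi_L\,d\mathbb Q^s+o(\kappa).$$
Lemma A.2 and dominated convergence give $\mathbb E\phi_t/\kappa\to\int g'\chi_\infty\,d\mathbb M$. Replacing $g'$ by $g'\circ\tau$ treats $\tilde\phi_t$. Omitting $s=0$ treats $V_{S_0}$.

*Variances.* The bounds of Lemma A.2 are uniform in $P$ and $Q$. So the expectation of $\phi_t$, given the law at the first site of its window, is at most $C'\kappa$.

Consider two windows separated by $j$ edges. Given a redraw on one of those edges, the windows are independent and have their unconditional laws. Their covariance is therefore at most $(1-\kappa)^j(C'\kappa)^2$. Each window overlaps $O(L)$ others, and each such covariance is at most $C'\kappa$. Thus
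$$\mathrm{Var}\|\phi\|_1=O(n\kappa L)=o((n\kappa)^2).$$
The same argument applies to $\tilde\phi$, and Chebyshev's inequality finishes the proof. ∎

### A.5 Proof of Theorem 4(a)

*Step 1: the oracle's rule.* Lemma A.3 with $z=0$ shows that $\mathbb Q^0\ne0$, so $\mathbb M$ has infinite mass. Also $\mathbb M(\pi>z)\le1/z$ for $z>0$. It follows that
$$\mathbb M(\pi>\zeta)\le\rho\le\mathbb M(\pi\ge\zeta).$$
Choose $\psi$ with $\mathbf 1\{\pi>\zeta\}\le\psi\le\mathbf 1\{\pi\ge\zeta\}$ and $\int\psi\,d\mathbb M=\rho$. By Lemma A.3,
$$\int\psi\,d\mathbb Q^0=\int(\pi-\zeta)_+d\mathbb M+\zeta\rho\ge(1-q')\rho.$$
Therefore $\int\psi\,d\mathbb M_0\le q'\rho$.

*Step 2: its knockoff.* Let $u,\tilde u,u_\pm,u_*$ be the densities of $\mathbb Q^0,\tau\mathbb Q^0,\mathbb Q^{\pm1},\mathbb M_0$ with respect to $\lambda$. Formula (10) with $B=1$ gives identity (8), which is preserved under a change of dominating measure. Hence
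$$u\tilde u=u_+u_-\le u_*^2/4.$$
In particular $\min(u,\tilde u)\le u_*/2$. If $c<\infty$, then $u_*\le cu$ on $\{\psi>0\}$, so $\min(u,\tilde u)\le cu_*/4$ there.

Put $b=\min(1/2,c/4)$ and $g=\psi\mathbf 1\{u>\tilde u\}$. Then $\int g\,d\mathbb M\le\rho$. Since $\mathbb M_0$ is $\tau$-invariant,
$$\int(g-g\circ\tau)\,d\mathbb M=\int\psi\,\big(u-\min(u,\tilde u)\big)d\lambda\ge\rho-(1+b)\int\psi\,d\mathbb M_0\ge\big(1-(1+b)q'\big)\rho.$$

*Step 3: certification.* Since $q>(1+b)q'$, we can choose $\eta>0$ with
$$\big(1-(1+b)q'\big)\rho-2\eta>(1-q)(\rho+2\eta).$$
Lemma A.4 gives rules with $a\le\rho+\eta$ and, for a sufficiently small rational $\theta$,
$$a-\frac{1+\theta}{1-\theta}\tilde a>(1-q)(\rho+2\eta).$$
Take $r=(\rho+2\eta)n\kappa$, which is eventually at most $m=n-1$. As $\delta\to0$, Proposition 2 applies with probability tending to one and gives $|\hat S|\ge\lfloor r\rfloor$. ∎

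### A.6 Proof of Theorem 4(b)

Label each of the two laws by its more likely symbol. Put $\vartheta=1/9$, so that $\sum_{s\ne0}\vartheta^{|s|}=1/4$. Under $\mathbb Q^0$, the ratio $u_s/u_0$ is a product of $|s|$ factors. A factor is $\vartheta$ if its observation agrees with its label, and $\vartheta^{-1}$ otherwise.

**An oracle has a positive rate at every level $q'>1/5$.** With positive probability, the nearest $j$ observations on each side agree with their labels. Conditionally on this event,
$$\frac{1-\pi}\pi=\sum_{s\ne0}\frac{u_s}{u_0}\le\frac14+\vartheta^jZ.$$
Here $Z$ is finite by the strong law, and its distribution does not depend on $j$. So for $1/5<q''<q'$, the function $g=\mathbf 1\{\pi>1-q''\}$ satisfies
$$0<\int g\,d\mathbb M<\infty,\qquad\int g\,d\mathbb M_0\le q''\int g\,d\mathbb M.$$

Lemma A.4 gives rules with $a_0<q'a$. Choose $\rho\in(a_0/q',a)$ and put $r=\lfloor\rho n\kappa\rfloor$. When $\|\phi\|_1\ge r$, sample $r$ edges with inclusion probabilities $r\phi_t/\|\phi\|_1$, and otherwise select nothing. This attains rate $\rho$. Its FDR is at most $\mathbb EV_{S_0}/r$, which is eventually below $q'$.

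**Distribution-free selectors need a level strictly above $1/5$.** We construct two random null sets for the same data. Call an edge *clean* if the $G$ observations on its left all equal one symbol and the $G$ on its right all equal the other. The integer $G$ is chosen below.

*The first null set* $H^1$ is the true one. Fix $B\ge G$, and condition on $Y$ and on the labels at the sites $t-B$ and $t+B+1$. As $\kappa\to0$, the posterior concentrates on label paths with the fewest changes, uniformly over the finitely many data patterns in this window.

If the two labels agree, the null probability of $t$ tends to one. Otherwise its null odds tend to
$$\sum_{0<|s|\le B}u_s/u_0\ge\sum_{0<|s|\le B}\vartheta^{|s|}.$$
If $t$ is not clean, some term with $|s|\le G$ is at least $\vartheta^{|s|-2}\ge\vartheta^{|s|}+\vartheta^G$. Hence there is $\gamma_1>0$, depending only on $G$, with the following property. For any $\eta>0$, if $B$ and then $n$ are large, all but $O(B)$ edges satisfy
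$$\mathbb P(t\in H^1\mid Y)\ge\begin{cases}1/5-\eta,&t\text{ clean},\\1/5+\gamma_1,&t\text{ not clean}.\end{cases} \tag{11}$$

*The second null set* $H^2$ is built from blocks of length $G$, placed with an independent uniform offset. Fix $j\ge1$. Mark a full block if it reads
$$\mathsf a^{\,i}\,(\mathsf a\mathsf b)\,\mathsf b^{\,i'}\quad\text{or}\quad\mathsf a^{\,i}\,(\mathsf b\mathsf a)\,\mathsf b^{\,i'},\qquad\mathsf a\ne\mathsf b,\quad i,i'\ge j.$$
Its marked edge is the one in parentheses. Either form determines this edge, and the swap at this edge interchanges the two forms.

Condition on the offset and on the labels at the two ends of every block. The blocks are then independent. If a marked block has mass function $p$ and data $y$, put its marked edge in $H^2$ with probability $\min\{1,p(\tau y)/p(y)\}$, independently across blocks. The joint mass of the data and this inclusion is $\min\{p(y),p(\tau y)\}$, which is symmetric. Thus (R) holds conditionally on $H^2$.

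For a block of the first form, consider the limit of $p(\tau y)/p(y)$ as $\kappa\to0$. It equals $1$ if the end labels agree, and it exceeds $1$ if they are $(\mathsf b,\mathsf a)$. If they are $(\mathsf a,\mathsf b)$, it equals
$$\frac{\Gamma+\vartheta^2}{\Gamma+1}\quad\text{for some }\Gamma\ge\sum_{0<|s|\le j}\vartheta^{|s|}.$$
The resulting lower bound tends to $17/81>0.209$ as $j\to\infty$. A clean edge is the marked edge of its block with probability $(G-1-2j)/G$ over the offset. Choosing $j$ and then $G$ large, we obtain for all large $n$
$$\mathbb P(t\in H^2\mid Y)\ge0.205\quad\text{at clean edges}. \tag{12}$$

*Mixing the two.* Use an independent coin to set $S_0=H^2$ with probability $\beta$, and $S_0=H^1$ otherwise. Condition (R) still holds given $S_0$. Choose $\beta>0$ so that $(1-\beta)(1/5+\gamma_1)>1/5$, and then choose $\eta<0.005\beta$. By (11) and (12), there is $\gamma_2>0$ such that
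$$\mathbb P(t\in S_0\mid Y)\ge1/5+2\gamma_2$$
for all but $O(B)$ edges.

Any sequence of selectors whose size tends to infinity in probability therefore has $\liminf\mathrm{FDR}\ge1/5+2\gamma_2$ under this null set. At level $1/5+\gamma_2$, an oracle attains a positive rate and no sequence of distribution-free selectors does. ∎
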